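# Markov chains realized by minority games with steplike payoff in herd regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** With the steplike payoff, zero initial utilities and many agents, a minority game is a finite Markov chain whose transition probabilities depend on the random sizes of its fractions. We ask which chains arise. For fixed memory $m$ and $N\to\infty$ agents, we find the joint limit law of the probabilities of all stochastic transitions. With $S\ge3$ strategies per agent this law has a positive density on the whole unit cube, while for $S=2$ its support is described by a potential. For every $S\ge2$, large $m$ and a balanced initial history, any Markov chain with at most $2^{(1/4-o(1))2^m}$ states is reproduced, to any given accuracy, by the game observed every $4\cdot2^m$ steps. The probability of drawing such a population may be very small, but it does not vanish as $N\to\infty$. The exponent is optimal up to a constant factor. Finally, for $S=2$, predicting the minority decision at a time given in binary is PSPACE-complete. It remains hard when all but $N^{1/2+\delta}$ agents are drawn at random.

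*Keywords:* Minority game, Markov process, quenched disorder, de Bruijn graph, computational complexity

## 1. Introduction

Agents who share a short public memory can produce collective behavior much richer than their individual rules. The minority game (MG) of Ref. [1] is a standard model of this effect. Its herd regime, where agents greatly outnumber histories, is usually regarded as the simplest one, because the outcomes following a given history tend to come in opposite pairs [2]. The replica method [3] and the generating functional [4] describe averages in large games rather than the dynamics of an individual population.

The dynamics of one population was studied by Jefferies, Hart and Johnson [5]. They averaged over the coin tosses of undecided agents and identified Euler trails of the de Bruijn graph, of period $2\cdot2^m$, as attractors for weak disorder. Acosta, Caridi, Guala and Marenco [6] proved that the pairing of outcomes is exact when every pair of strategies is present once. In Ref. [7] they obtained periodic outcomes under a deterministic rule for ties.

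Our starting point is the mesoscopic approach of Wawrzyniak and Wiślicki [8, 9]. They group agents with the same strategies into *fractions* and represent the game as a Markov chain, which they work out for $m=1$. For equal fractions every stochastic transition is a fair coin. They observed in Ref. [9] that random fraction sizes bias these coins, that the bias survives as $N$ grows, and that the chain may collapse to a subgraph.

We ask the converse question: *which Markov chains can this disorder produce?* Section 3 determines the limit law of the biases and its support. For $S\ge3$ there is no constraint on them at all. Section 4 shows that, already for $S=2$, every finite Markov chain can be approximated by a herd observed at regular intervals. A chain with $M$ states needs memory only $\log_2\log_2M+O(1)$. In particular, disorder of relative size $N^{-1/2}$ can replace the period $2\cdot 2^m$ by one doubly exponential in $m$. Section 5 shows that predicting the herd is PSPACE-complete. Hardness of prediction was established earlier for a different market model in Ref. [10].

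Several tools are classical. The splitting of two strategies into a common and a differing part is standard in the MG [3]. Last-exit arguments are familiar from rotor walks [11]. Cycle joining and the two shift registers of Section 5 are surveyed in Ref. [12], and subgraphs selected by the weight of words appear in Ref. [13].

## 2. The formal definition of the game

There are $N$ agents, with $N$ odd, and $P=2^m$ histories. A strategy is a vector $\beta\in\{-1,1\}^P$. Each agent holds a sequence $\nu=(\beta^1,\dots,\beta^S)$ with $S\ge2$. The agents holding $\nu$ form a fraction of size $F_\nu$. In a *random population* all strategies are independent and uniform. The symbol $\mathbb E$ denotes the average over a uniform $\nu$.

At time $t$ the history $\mu(t)$ lists the last $m$ minority decisions. Each agent selects an index $s$ maximizing the utility $U_{\beta^s}(t)$ and plays $\beta^s_{\mu(t)}$. Ties are resolved uniformly among the maximizing indices, independently for all agents and times. The demand $A(t)$ is the sum of the actions, and the payoff is steplike:
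$$
a^*(t)=-\operatorname{sgn}A(t),\qquad U_\beta(t+1)=U_\beta(t)+\beta_{\mu(t)}\,a^*(t).
$$
Throughout, $U_\beta(0)=0$ and the initial history $\mu_0$ is fixed.

## 3. The mesoscopic Markov chain

### 3.1. Definitions

We write histories as words over $\{0,1\}$, where the letter $1$ stands for the decision $+1$. They are the vertices of the de Bruijn graph. Its $2P$ edges are the words $aub$ of length $m+1$, directed from $au$ to $ub$. The game is a walk on this graph. If $f(e)$ counts the traversals of the edge $e$, then
$$
U_\beta=\beta\cdot x,\qquad x_v=f(v1)-f(v0).
$$
For a given population, the *state* $z=(\mu,x)$ is therefore a Markov chain.

A walk from $\mu_0$ is *admissible* if $x\in\{-1,0,1\}^P$ at all times. In such a walk a nonzero $x_v$ equals the last decision taken at $v$. Let $X$ be the set of states reached by admissible walks. A state is *forced* if $x_\mu\ne0$, and then its only admissible decision is $-x_\mu$. Otherwise it is *free*. The free states of $X$ form the set $X_0$.

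Let $\varphi_\nu(z)$ be the mean action, in the state $z$, of an agent holding $\nu$. The demand in this state has mean and variance
$$
D(z)=\sum_\nu F_\nu\varphi_\nu(z),\qquad V(z)=\sum_\nu F_\nu\big(1-\varphi_\nu(z)^2\big).
$$
A *potential* is any function $H:\{-1,0,1\}^P\to\mathbb R$. With $e_\mu$ denoting a unit vector, its gradient at a free state is
$$
\nabla H(\mu,x)=\tfrac12\big[H(x+e_\mu)-H(x-e_\mu)\big].
$$

### 3.2. Forced transitions

The following fact underlies Refs. [6, 8, 9]. We include a short proof for all $S$.

**Lemma 1.** *Fix $m$ and $S$. With probability tending to one as $N\to\infty$, a random population generates only admissible walks, however ties are resolved. For $S=2$ and $x\in\{-1,0,1\}^P$ with $x_\mu\neq0$,*
$$
x_\mu\,\mathbb E\varphi_\nu(\mu,x)\ge\frac1{4\sqrt P}.\tag{1}
$$

*Proof.* By symmetry take $x_\mu=1$. Put $y=x-e_\mu$ and $U^*(x)=\max_s\beta^s\cdot x$. Utilities differ by even integers, so the smallest action available to an agent at $(\mu,x)$ is $U^*(x)-U^*(y)$. Reversing the coordinate $\mu$ in all strategies shows that its average equals
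$$
\mathbb E\big[\tfrac12U^*(y+e_\mu)+\tfrac12U^*(y-e_\mu)-U^*(y)\big].
$$
The bracket is $1$ if the best strategies at $y$ disagree at $\mu$, and $0$ otherwise. The first case has positive probability. There are finitely many pairs $(\mu,x)$, so the law of large numbers gives the first assertion.

For $S=2$ that probability is $\frac12\binom{2l}{l}4^{-l}$, where $l<P$ is the size of the support of $y$. This gives Eq. (1). ∎

### 3.3. Information contained in a state

**Lemma 2.**

*(a) For $(\mu,x)\in X$, the support of $x$ determines the first $m-1$ letters of $\mu$. In particular, $|X|\le2\cdot3^P$.*

*(b) If two walks from $\mu_0$ end in the same state, their edge counts differ by a constant.*

*(c) Let $\hat\mu$ be $\mu$ with its first letter changed. There are no states $(\mu,x),(\mu,x')\in X$ such that $x_{\hat\mu}=1$, $x'_{\hat\mu}=-1$, and $x=x'$ elsewhere.*

*Proof.* (a) Let $w$ have length $m-1$. The edges with tail in $\{0w,1w\}$ are exactly those with head in $\{w0,w1\}$. The number of departures from $v$ has the parity of $x_v$. Comparing arrivals with departures gives
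$$
x_{0w}+x_{1w}+x_{w0}+x_{w1}\equiv\mathbf 1[\mu\in\{w0,w1\}]+\mathbf 1[\mu_0\in\{w0,w1\}]\pmod2 .
$$

For the other parts, consider a nonconstant integer function $g$ on edges that depends only on the tail. Let $W$ be the set of tails where it is maximal. Equally many edges leave and enter $W$, and at least one leaves. Hence
$$
\text{net flow of }g\text{ out of }W\ \ge\ \#\{\text{edges leaving }W\}\ \ge\ 1.\tag{2}
$$

(b) The difference $f-f'$ depends only on the tail and has zero net flow at every vertex. By Eq. (2) it is constant.

(c) Suppose such states exist, with edge counts $f,f'$, and write $\mu=aw$. The function
$$
g=f-f'-\mathbf 1_{\hat\mu1}+\mathbf 1_{\hat\mu0}
$$
depends only on the tail. Its net outflow is $1$ at $w1$, $-1$ at $w0$, and zero elsewhere. By Eq. (2), the set $W$ separates $w1$ from $w0$, and exactly one edge crosses this cut in each direction.

Each of $\mu,\hat\mu$ is the tail of one crossing edge, so they lie on opposite sides. Both walks visit $\hat\mu$ and end at $\mu$. In both, the last departure from $\hat\mu$ must therefore use its crossing edge. Thus $x_{\hat\mu}=x'_{\hat\mu}$, a contradiction. ∎

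### 3.4. The limit law of the transition probabilities

For a random population and $z\in X_0$, let $q_N(z)$ be the probability of the decision $+1$ in the state $z$. These are the *a posteriori* probabilities of Ref. [9]. Let $\Phi$ be the standard normal distribution function.

**Theorem 1.** *Fix $m\ge1$, $S\ge2$ and $\mu_0$. As $N\to\infty$, the vector $(q_N(z))_{z\in X_0}$ converges in law to*
$$
q(z)=\Phi\Big(-G(z)\big/\sqrt{1-\mathbb E\varphi_\nu(z)^2}\Big),\tag{3}
$$
*where $G$ is centered Gaussian with covariance $\mathbb E[\varphi_\nu(z)\varphi_\nu(z')]$.*

*(i) If $S\ge3$, then $q$ has a positive density on all of $(0,1)^{X_0}$.*

*(ii) If $S=2$, the support of $G$ consists exactly of the gradients $\nabla H$, where $H$ is the sum of a linear function and an even function.*

*(iii) Let $S=2$, and let $Z\subset X_0$ be such that no two of the vectors $x\pm e_\mu$ with $(\mu,x)\in Z$ are opposite. Then the restriction of $q$ to $Z\cup\{(\mu_0,0)\}$ has a positive density on the open unit cube.*

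*Proof. Stage 1: the Gaussian limit.* At a free state, reversing the coordinate $\mu$ in all strategies preserves utilities and reverses actions. Hence $\mathbb E\varphi_\nu(z)=0$, and $D/\sqrt N$ converges in law to $G$. Also $V(z)/N\to1-\mathbb E\varphi_\nu(z)^2$. This limit is positive, because an agent's strategies may differ only at $\mu$. The Berry–Esseen theorem gives $q_N=\Phi(-D/\sqrt V)+O(V^{-1/2})$, which proves Eq. (3).

The vector $G$ is a nondegenerate Gaussian on the span $L\subset\mathbb R^{X_0}$ of the functions $\varphi_\nu$. It remains to find $L$.

*Stage 2: potentials generated by fractions.* Write two strategies as $\omega\pm\xi$. Here $\xi\in\{-1,0,1\}^P$ is arbitrary and $\omega$ has the complementary support. An agent holding $r$ copies of the first and $S-r$ copies of the second, with $0<r<S$, has
$$
\varphi(\mu,x)=\omega_\mu+\xi_\mu\operatorname{sgn}(\xi\cdot x)+\Big(\frac{2r}S-1\Big)\,\xi_\mu\mathbf 1[\xi\cdot x=0],\tag{4}
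$$
where $\operatorname{sgn}0=0$. The agents with $\xi=0$ span the functions of $\mu$ alone, which are the gradients of linear potentials. Averaging Eq. (4) over $r$ and $S-r$ then shows that $L$ contains
$$
\xi_\mu\operatorname{sgn}(\xi\cdot x)=\nabla|\xi\cdot x|.
$$
For $S=2$ these two families span $L$. For $S\ge3$, the choice $r=1$ shows that $L$ also contains $\xi_\mu\mathbf 1[\xi\cdot x=0]$.

The monomials $x^\alpha$, $\alpha\in\{0,1,2\}^P$, form a basis of the potentials. If $\alpha$ has $n_1$ entries equal to $1$ and $n_2$ entries equal to $2$, then
$$
e^{i\theta\,\xi\cdot x}=\sum_\alpha(i\sin\theta)^{n_1}(\cos\theta-1)^{n_2}\,\xi^\alpha x^\alpha .
$$
For an integer $s$, the averages over $\theta\in[-\pi,\pi]$ of $(1-\cos s\theta)/(1-\cos\theta)$ and $\cos s\theta$ are $|s|$ and $\mathbf 1[s=0]$, respectively. Therefore
$$
|\xi\cdot x|=\sum_{\alpha\ne0,\ n_1\text{ even}}c_{n_1,n_2}\,\xi^\alpha x^\alpha,\qquad
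\mathbf 1[\xi\cdot x=0]=\sum_{n_1\text{ even}}d_{n_1,n_2}\,\xi^\alpha x^\alpha .\tag{5}
$$
Every displayed coefficient is nonzero, since its integrand has constant sign and does not vanish identically.

At a free state, $\nabla x^\alpha$ equals $x^{\alpha-e_\mu}$ if $\alpha_\mu=1$ and vanishes otherwise. Since $x_\mu=0$, the second expansion gives
$$
\xi_\mu\mathbf 1[\xi\cdot x=0]=\sum_{n_1\text{ odd}}d_{n_1-1,n_2}\,\xi^\alpha\,\nabla x^\alpha .\tag{6}
$$
The $\xi^\alpha$ are linearly independent functions of $\xi$, so linear combinations over $\xi$ isolate each term. Eq. (5) thus yields the gradients of exactly the even potentials, proving (ii). For $S\ge3$, Eq. (6) adds the odd potentials, and $L$ contains every gradient.

*Stage 3: every function on $X_0$ is a gradient.* Form a graph on $\{-1,0,1\}^P$ with one edge $\{x+e_\mu,x-e_\mu\}$ for each $(\mu,x)\in X_0$. Different states give different edges. If $\mu=aw$, both endpoints belong to states of $X$ whose history begins with $w$.

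The support is constant on each component of this graph. By Lemma 2(a), so is $w$. A component therefore lies in a square, in which only the signs of the coordinates $0w$ and $1w$ vary. Lemma 2(c) forbids two parallel sides of that square. Hence the graph is a forest, and the differences of $H$ along its edges can be prescribed freely. This proves (i).

For (iii), fit the value at $(\mu_0,0)$ with a linear potential. Fit what remains on $Z$ with a function on the endpoints of the corresponding edges. By assumption this function extends to an even potential, whose gradient vanishes at $(\mu_0,0)$. ∎

*Example: the case $m=1$, $S=2$.* At the four stochastic states $x_1,\dots,x_4$ of Ref. [9], part (ii) gives $G=(h_0,\,h_1,\,h_1+J,\,h_0-J)$ with arbitrary $h_0,h_1,J$. The limits of $V/N$ are $\frac12,\frac12,\frac14,\frac14$. Thus $\zeta_i=\Phi^{-1}(q(x_i))$ satisfy
$$
\zeta_3+\zeta_4=\sqrt2\,(\zeta_1+\zeta_2).
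$$
The assumption $S\ge3$ in (i) therefore cannot be dropped.

## 4. Simulation of an arbitrary Markov chain

Freedom to bias the coins does not yet give lasting memory, since each free decision is cancelled at the next occurrence of the same history. We preserve information by copying it between two halves of the de Bruijn graph. Let $Q$ denote the transition matrix of the game with a given population.

**Theorem 2.** *Let $\eta>0$, $S\ge2$ and $m\ge m_0(\eta)$, and let $\mu_0$ contain $\lfloor m/2\rfloor$ ones. For every $M\le2^{(1/4-\eta)P}$ there are distinct states $z_1,\dots,z_M\in X$ and a time $t_0\le2P$ with the following property. For every $M\times M$ stochastic matrix $K$ and every $\varepsilon>0$, a random population satisfies*
$$
Q^{t_0}\big((\mu_0,0),z_1\big)\ge1-\varepsilon,\qquad \max_i\sum_j\big|Q^{4P}(z_i,z_j)-K_{ij}\big|\le\varepsilon\tag{7}
$$
*with a probability whose lower limit as $N\to\infty$ is positive.*

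By Lemmas 1 and 2(a), the game has at most $2\cdot3^P$ accessible states with probability tending to one. The constant $1/4$ therefore cannot be raised above $\log_23$. The rest of this section proves the theorem.

### 4.1. Two banks and their codes

Let $|v|$ be the weight of a word, that is, its number of ones, and put $k=\lfloor m/2\rfloor$. The *bank* $E_+$ consists of the edges of weight at least $k+1$, and $E_-$ of all the others. The banks meet at the *boundary* vertices, those of weight $k$. Each boundary vertex has one incoming and one outgoing edge in each bank.

The rotations of an edge word form a closed trail, so both banks are balanced: in-degrees equal out-degrees. Two words differing in one letter have rotations with a common tail. Hence any two consecutive weight layers of edges form a connected graph, and so does each bank.

Build a subgraph $T\subset E_+$ as follows.

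- Include every edge $aub$ of weight $k+1$ or $k+2$ with $|u|\le k+1$.
- For each $u$ of length $m-1$ with $|u|\ge k+2$, include either $\{0u0,1u1\}$ or $\{0u1,1u0\}$.

In $T$, vertices of weight $k+1$ have in-degree and out-degree $2$. All other vertices of weight at least $k$ have both degrees equal to $1$. Thus $T$ is balanced, spans the bank, and has a size independent of the choices. We call $T$ a *code* if it is connected.

**Lemma 3.** *There are at least $2^{(1/4-o(1))P}$ codes as $m\to\infty$.*

*Proof.* Every edge of a balanced graph lies on a cycle. If the two edges chosen for some $u$ lie in different components, changing that choice therefore merges them. Repeat this as long as possible.

At the end, adding the unchosen pairs would not change the components. The enlarged graph contains the layers $k+1$ and $k+2$, and both exits of each vertex of weight at least $k+3$. From such a vertex, appending zeros leads to weight $k+2$. The enlarged graph is thus connected, so we have reached a code.

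Initially each component contains a cycle. At most $2^l$ vertices lie on cycles of length $l$. Separating lengths up to $m/2$ from longer ones shows that there were at most $2\sqrt P+2P/m=o(P)$ components.

There are $n=(1/4-o(1))P$ binary choices, and every vector of choices is within Hamming distance $o(P)$ of a code. Hence there are at least $2^{n-o(P)}$ codes. ∎

Exchanging the letters and replacing $k$ by $m-k$ gives codes in $E_-$. Fix distinct codes $T_1^\pm,\dots,T_M^\pm$ in the two banks, each with an Euler circuit from $\mu_0$.

A bank *holds* $j$ if its edge counts equal a constant plus the indicator of $T_j^\pm$. It is *clean* if they are constant. For large $m$, a code in $E_+$ passes once through $1^m$ and, being connected, omits the loop there. The same holds for $E_-$ and $0^m$.

### 4.2. Algorithm copying the information

The complement of a code in its bank is a union of vertex-disjoint cycles avoiding the boundary. Define two closed walks from $\mu_0$.

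- $\mathrm{Write}_\pm(j)$ follows the circuit of $T_j^\pm$.
- $\mathrm{Erase}_\pm(j)$ follows the same circuit. On first reaching each complementary cycle, it goes twice around that cycle before continuing.

Together they use every edge of the bank twice, so they leave a clean bank clean.

For labels $j_0=1,j_1,j_2,\dots$, the *schedule* starts with a prologue: $\mathrm{Write}_+(1)$ followed by a fixed Euler circuit of $E_-$. This takes $t_0\le2P$ steps. Round $n=0,1,\dots$ then consists of
$$
\mathrm{Write}_-(j_n),\quad \mathrm{Erase}_+(j_n),\quad \mathrm{Write}_+(j_{n+1}),\quad \mathrm{Erase}_-(j_n).\tag{8}
$$
The lengths of the operations do not depend on the labels, and a round takes $4P$ steps. Let $z_j$ be the state at the start of a round with $j_n=j$. These states are distinct by Lemma 2(b). After the first $\mathrm{Write}_+$, the idle bank always holds a label.

The schedule is admissible:

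- At a boundary vertex, each operation on $E_\pm$ changes $x_v$ by $\pm1$. The signs are $+,-$ in the prologue and $-,+,+,-$ in each round.
- At another vertex with both exits in the code, each operation uses both exits once. The circuit in the prologue does the same.
- At a remaining vertex, writing and erasing use the exits in the order: code, complement, complement, code.

### 4.3. The Markov representation of the schedule

The moves must depend on the current state alone. Suppose a state occurs at times $s<t$, possibly for different label sequences. By Lemma 2(b) the edge counts differ by a constant $c$, and $t-s=2Pc$.

The time $s$ cannot lie in the first $\mathrm{Write}_+$. Otherwise the counts at time $t\ge2P$ would be $c$ plus the indicator of a proper subset of $T_1^+$, and neither bank would hold a label.

Moreover, $c$ is even. The count of the loop at $1^m$ is even whenever the walk is away from $1^m$. If the walk is at $1^m$, both times follow the prologue, and the count of the loop at $0^m$ is odd at both.

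A scheduled state therefore determines the time modulo $4P$, the operation in progress, and the label in the idle bank. Here we regard the prologue's circuit of $E_-$ as an erasure. It is shorter than $\mathrm{Erase}_-$ and ends at the same time modulo $4P$.

Define probabilities $q^*$ of the decision $+1$ on the free scheduled states as follows.

1. In the first $\mathrm{Write}_+$, follow the prescribed walk. Do the same in $\mathrm{Write}_-$ and $\mathrm{Erase}_+$, where the idle label determines the walk.
2. In $\mathrm{Erase}_-$ with idle label $j$, choose any move made from that state by some schedule. It leads to a scheduled state one step later with the same label in $E_+$, so $z_j$ is reached on time.
3. In $\mathrm{Write}_+$ with idle label $i$, consider the random walk $\mathrm{Write}_+(j)$ with $j$ drawn from row $i$ of $K$. Let $q^*(z)$ be the conditional probability of the decision $+1$, given that this walk passes through $z$. Choose it arbitrarily if that event has probability zero.

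In the third case, induction on time shows that the Markov chain has the same one-time distributions as that random walk. It therefore writes $j$ with probability $K_{ij}$. The rule $q^*$, together with the forced moves, satisfies Eq. (7) with $\varepsilon=0$.

### 4.4. Realization by a random population

Let $Z$ consist of the free scheduled states other than $(\mu_0,0)$. We verify the hypothesis of Theorem 1(iii).

Call $-x_{1^m}$ the *flag* of $E_+$ and $x_{0^m}$ the flag of $E_-$. A bank holding a label has flag $+1$. In any state of $X$, a flag $-1$ means that the last departure from the corresponding vertex used its loop, so the walk is still there.

Suppose that $y$ and $-y$ both have the form $x\pm e_\mu$ with $(\mu,x)\in Z$. By Lemma 2(a), the histories of the two free states end in the same word $w$ of length $m-1$.

If $y_{0^m}\ne0$, one of $y,-y$ has flag $-1$ in $E_-$, so $w=0^{m-1}$. Both states then occur during operations on $E_-$. Thus $y$ and $-y$ both have flag $+1$ in $E_+$, which is impossible.

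If $y_{0^m}=0$ and $y_{1^m}\ne0$, the same argument puts both states in operations on $E_+$. Since $E_-$ holds no label, both lie in the first $\mathrm{Write}_+$. If both flags of $y$ vanish, neither bank holds a label and the conclusion is the same. But in that operation $x_{\mu_0}=1$ after the first step. Hence $y$ and $-y$ both have coordinate $+1$ at $\mu_0$, again a contradiction.

By Theorem 1(i) for $S\ge3$ and Theorem 1(iii) for $S=2$, the open event
$$
|q(z)-q^*(z)|<\frac{\varepsilon}{8P}\quad\text{for all }z\in Z\cup\{(\mu_0,0)\}
$$
has positive probability. The probability of the same event for $q_N$, intersected with the event of Lemma 1, has a positive lower limit. On this intersection the game can be coupled to the rule $q^*$ for $4P$ steps with failure probability at most $\varepsilon/2$. This proves Theorem 2. ∎

*Example: long cycles.* Let $K$ be a cyclic permutation. Then $q^*$ generates a deterministic orbit with least period $4PM$, which can be as large as $2^{(1/4-o(1))2^m}$. With a smaller tolerance in the last display, the game follows this orbit for any prescribed number of periods with probability close to one.

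## 5. Computational cost of prediction

Theorem 2 gives no bound on the number of agents needed. For computations with a short description, polynomially many agents suffice.

An instance of the *prediction problem* consists of $m$, $\mu_0$, the tables of both strategies of every agent ($S=2$), and a time $t$ in binary. It is promised that $a^*(t)$ takes one of its values with probability at least $2/3$. The task is to find that value.

**Theorem 3.** *The prediction problem is PSPACE-complete. Moreover, for any odd $N_0\ge P^{10}$, the reduction can specify only $4P^3\sqrt{N_0}$ agents or fewer and let $N_0$ further agents be drawn at random. Then $a^*(t)$ gives the correct answer with probability tending to one as $P\to\infty$.*

Taking $N_0$ to be of the order of a large fixed power of $P$ leaves at most $N^{1/2+\delta}$ specified agents, for any fixed $\delta>0$.

A probabilistic machine can simulate the game up to time $t$ in polynomial space. Probabilistic polynomial space equals PSPACE [14], so only hardness remains to be proved.

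### 5.1. The network to be simulated

We use the standard encoding of a computation by a sequential Boolean network (cf. Ref. [15]). Bits $b_1,\dots,b_r$ start at $1$ and are updated cyclically, in this order, by
$$
b_i\leftarrow\mathbf 1\Big[1-2\sum_{j\in I_i}b_j>0\Big],\qquad |I_i|\le2,\quad i\notin I_i.\tag{9}
$$

Take a polynomial-space decider with unique accepting and rejecting configurations, both fixed under its step map. Encode configurations so that the initial one consists of ones. Build a polynomial-size NOR circuit computing the bitwise negation of the next configuration. Update its gates in topological order, then set each configuration bit to the negation of its output gate.

After at most $2^r+1$ sweeps, this network is at one of two fixed points, according to the answer. Both are computable in polynomial time. We may assume that they contain different numbers of zeros. If not, append a gate negating a configuration bit on which they differ.

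### 5.2. Registers in the de Bruijn graph

Choose a large odd prime $m$ with $(P-2)/(2m)\ge r$. By Bertrand's postulate, $P$ can be polynomial in $r$.

The edges $aua$ form two loops and $(P-2)/m$ vertex-disjoint cycles of length $m$. The remaining edges form the cycles of the map $au\mapsto u\bar a$, where $\bar a=1-a$. The $m$-th power of this map complements every letter. It has one orbit of length $2$, formed by the alternating words, and $(P-2)/(2m)$ orbits of length $2m$.

These orbits can be connected by adding at most $(P-2)/(2m)$ cycles of the first kind, each merging components. At least $r$ cycles of length $m$ remain. Choose $r$ of them as *registers* $C_1,\dots,C_r$. All other edges form a connected balanced spanning graph. Let $\Theta$ be an Euler circuit of it from $\mu_0$.

The circuit $\Theta$ departs once from each register vertex. Let the *port* $u_i$ be the first such vertex of $C_i$, and number the registers in the order of their ports. Fix another vertex $v_i\in C_i$.

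The intended walk follows $\Theta$ repeatedly, with these additions at each port $u_i$:

1. If $b_i=0$, go once around $C_i$.
2. Update $b_i$ by Eq. (9).
3. If the new value is $1$, go once around $C_i$.

At a register vertex, let $y_v=\pm x_v$ be the count of its register exit minus that of its other exit. At any other vertex, choose the sign in $y_v=\pm x_v$ so that its first exit in $\Theta$ raises $y_v$.

When $\Theta$ reaches $u_i$, we have $y=b_i-1$ throughout $C_i$. Step 1 is forced and leaves $y=0$ on $C_i$. The next move is free and sets $y_{u_i}=2b_i-1$, with the new value of $b_i$.

If this value is $1$, the other vertices of $C_i$ take their register exits freely, and all the subsequent $\Theta$-exits from $C_i$ are forced. If it is $0$, they take their $\Theta$-exits freely while $y_{u_i}=-1$. In both cases $y=b_i-1$ on $C_i$ at the end of the lap. The walk is therefore admissible, and every free move at a vertex of $C_i\setminus\{u_i\}$ copies the sign of $y_{u_i}$.

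At the free move at $u_i$, comparing counts gives, for $j\ne i$,
$$
b_j=y_{v_j}+1-\kappa_{ij}.
$$
Here $\kappa_{ij}=1$ if $\Theta$ passes $u_i$ between $u_j$ and $v_j$, and $\kappa_{ij}=0$ otherwise. Define a quadratic potential by
$$
-H=\sum_iy_{u_i}\Big(1-2\sum_{j\in I_i}(y_{v_j}+1-\kappa_{ij})\Big)+(2r+1)\sum_i\sum_{v\in C_i\setminus\{u_i\}}y_{u_i}y_v+\sum_{v\notin\bigcup_i C_i}y_v .
$$

At each free state of the intended walk, $|\nabla H|\ge1$ and $-\operatorname{sgn}\nabla H$ is the intended decision. At a port, the middle sum contributes zero and the first gives Eq. (9). At another register vertex, the middle sum contributes $2r+1$ in absolute value, while the first contributes at most $2r$. Elsewhere only the last sum contributes.

The coefficients of $H$ are integers, and their absolute values add up to at most $7r+(2r+1)rm+P\le P^2$.

### 5.3. The population

Take two agents with strategies $\omega\pm\xi$ and $-\omega\pm\xi$. By Eq. (4), their mean demand is $2\xi_\mu\operatorname{sgn}(\xi\cdot x)$. For $\xi=e_u\pm e_v$ this equals $\pm2\nabla(x_ux_v)$ at free states. Similarly, $\pm2\nabla x_u$ is produced by two agents who each hold one strategy twice, the two strategies agreeing only at $u$.

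Thus at most $2P^2$ agents produce the mean demand $2\nabla H$ at free states. We take $B=\lceil P\sqrt{N_0}\rceil$ copies of this group, at most $4P^3\sqrt{N_0}$ agents in all.

Add a background of $N_0$ agents whose mean demand $D_0$ satisfies, for all $\mu$ and $x\in\{-1,0,1\}^P$,
$$
|D_0|\le B\ \text{ if }x_\mu=0,\qquad x_\mu D_0\ge\frac{N_0}{2P}\ \text{ if }x_\mu\ne0.\tag{10}
$$
For a random background, Hoeffding's inequality puts all these values within $B$ of their expectations, except with probability at most $2P3^Pe^{-P^2/2}$. Together with Eq. (1), this gives Eq. (10) for large $P$. For a deterministic background, take $P^9/2$ pairs with $\xi=e_\mu$ for each $\mu$, and one arbitrary agent. Then $N_0=P^{10}+1$ and Eq. (10) holds.

For large $P$ we have $N_0/(2P)-2P^2B\ge B$ and $N\le2N_0$. In every state of the intended walk, the total mean demand therefore has the required sign and absolute value at least $B$. By Hoeffding's inequality, a wrong move has probability at most $e^{-B^2/(2N)}\le e^{-P^2/4}$. The game follows the intended walk for $2^P$ steps with probability tending to one.

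It remains to choose $t$. Once the network is at a fixed point with $n_0$ zeros, lap $n$ begins at time $2Pn-mn_0$. Each lap is the same Euler circuit of the whole graph, namely $\Theta$ with every register inserted once at its port. Its sequence of decisions has least period $2P$, since its $2P$ words of length $m+1$ are distinct.

The two fixed points shift this sequence by different amounts, both smaller than $2P$. We can thus find in polynomial time a $t$ with
$$
2P(2^r+1)\le t<2P(2^r+2)\le2^P
$$
at which they give opposite decisions. The value $a^*(t)$ then decides the original computation. This proves Theorem 3. ∎

## 6. Conclusions

For the steplike payoff and zero initial utilities, we determined the limit law of the Markov chain generated by a large random population. With three or more strategies, every assignment of biases to the stochastic transitions is in its support. With two strategies the biases come from an even potential and a linear field. Even this restricted family approximates arbitrary finite Markov chains, and its capacity in bits has the optimal order $2^m$.

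The herd can therefore obey the exact pairing of outcomes while carrying out an arbitrary polynomial-space computation. The pairing fixes every second decision after a given history, and the remaining decisions are enough to store and process information.

Theorem 2 concerns what a random population can do. Its probability depends on the target chain and the accuracy, and we have not estimated it. The typical chain under the law (3) for large $m$ remains to be described, as does the exact capacity constant between $1/4$ and $\log_23$.

## References

[1] D. Challet, Y.-C. Zhang, Physica A 246 (1997) 407.

[2] R. Savit, R. Manuca, R. Riolo, Phys. Rev. Lett. 82 (1999) 2203.

[3] D. Challet, M. Marsili, R. Zecchina, Phys. Rev. Lett. 84 (2000) 1824.

[4] J. A. F. Heimel, A. C. C. Coolen, Phys. Rev. E 63 (2001) 056121.

[5] P. Jefferies, M. L. Hart, N. F. Johnson, Deterministic dynamics in the minority game, arXiv:cond-mat/0103259.

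[6] G. Acosta, I. Caridi, S. Guala, J. Marenco, The Full Strategy Minority Game, arXiv:1101.5828.

[7] G. Acosta, I. Caridi, S. Guala, J. Marenco, The quasi-periodicity of the minority game revisited, Physica A 392 (2013).

[8] K. Wawrzyniak, W. Wiślicki, Phenomenology of minority games in efficient regime, arXiv:0907.3231.

[9] K. Wawrzyniak, W. Wiślicki, Mesoscopic approach to minority games in herd regime, arXiv:1112.0210.

[10] J. Aspnes, D. F. Fischer, M. J. Fischer, M.-Y. Kao, A. Kumar, Towards understanding the predictability of stock markets from the perspective of computational complexity, arXiv:cs/0010021.

[11] A. E. Holroyd, L. Levine, K. Mészáros, Y. Peres, J. Propp, D. B. Wilson, Chip-firing and rotor-routing on directed graphs, arXiv:0801.3306.

[12] H. Fredricksen, A survey of full length nonlinear shift register cycle algorithms, SIAM Rev. 24 (1982) 195.

[13] J. Sawada, A. Williams, D. Wong, Universal cycles for weight-range binary strings, Proc. IWOCA 2013.

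[14] A. Borodin, S. Cook, N. Pippenger, Parallel computation for well-endowed rings and space-bounded probabilistic machines, Inform. Control 58 (1983) 113.

[15] C. L. Barrett, H. B. Hunt III, M. V. Marathe, S. S. Ravi, D. J. Rosenkrantz, R. E. Stearns, Complexity of reachability problems for finite discrete dynamical systems, J. Comput. Syst. Sci. 72 (2006) 1317.
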